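\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\nv}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Eval}{\mathrm{Eval}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{On the Limits of Ambiguity Sets in Multistage Convex Optimization:\\ Doubly Exponential Sample Complexity}
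\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much can be gained from the choice of ambiguity sets in data-driven distributionally robust multistage convex optimization (DR-MCO) with stagewise independent uncertainties.
For any sample size $n$ and horizon $T\ge5$, we construct a problem with Lipschitz continuous, strongly convex costs and state dimension nearly linear in $n$, on which \emph{every} rule for building ambiguity sets has worst-case out-of-sample suboptimality $\Omega(T^{-2}n^{-2^{7-T}})$.
The rule may be randomized and tailored to the cost functions.
We also show that the plain sample average model guarantees $\calO(Tn^{-2^{2-T}})$ in every dimension, and that this exponent is exact.
Hence the dimension-free sample complexity of the entire model class is doubly exponential in $T$, and the best ambiguity sets improve the exponent by at most five stages.
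The obstacle lies in the model class, since using a separately sampled model for each decision gives suboptimality $\calO(T^3/n)$.
With piecewise linear costs, five stages suffice to force constant suboptimality on every DR-MCO model.
\end{abstract}

\section{Introduction}

In multistage convex optimization, a decision maker alternates between observing uncertain data and choosing a new state at a convex cost.
When the distributions are known only through samples, the usual approach is to attach to each stage an ambiguity set of probability measures, solve the resulting worst-case dynamic program, and deploy its optimal policy.
This is data-driven distributionally robust multistage convex optimization (DR-MCO).
Singleton sets give multistage stochastic convex optimization (MSCO), and other choices give robust models and nested coherent risk measures~\cite{georghiou2019,shapiro2021}.

Much work has gone into designing the sets.
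The proposals include $\chi^2$-balls~\cite{philpott2018}, Wasserstein balls on a finite support~\cite{duque2020}, and sets derived from the nested distance~\cite{gao2024}.
Zhang and Sun~\cite{zhang2022}, whose paper is our starting point, treat Wasserstein balls with general supports.
They prove an out-of-sample guarantee for the optimal policy and track how its conservatism grows with the number of stages $T$.
Their bounds rest on measure concentration, and thus depend on the true distributions and on the dimension of the uncertainty.
In their experiments, Wasserstein models often beat risk-neutral, risk-averse and robust models when data are scarce, although the ranking varies with the problem and the sample size.
This comparison raises a question about the framework itself: \emph{with limited data, how good a policy can the best possible ambiguity sets deliver?}

We take limited data to mean that the sample size $n$ need not exceed the state dimension $d$.
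For a single decision, this regime is well understood.
Sample average approximation may need $\Omega(d)$ samples for convex costs~\cite{feldman2016,burla2026}, but for Lipschitz continuous and strongly convex costs its suboptimality is $\calO(1/n)$ in every dimension~\cite{shalev2009}; see~\cite{liu2024} for extensions.
The value of ambiguity sets for a single decision has also been examined in the large-sample limit, with positive~\cite{vanparys2021} or negative~\cite{lam2021} conclusions depending on the criterion.

In the multistage setting, the classical sample size estimates grow with $d$~\cite{shapiro2006}.
Keehan, Philpott and Anderson~\cite{keehan2025} show that sample-based dynamic programming can lose to model predictive control when $n$ is small.
Stochastic approximation methods have dimension-free guarantees at a cost that is at most singly exponential in $T$~\cite{lan2021,zhangjaillet2025}, but they do not return the policy of a DR-MCO model.
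For deterministic strongly convex problems, Barros, Guigues, Liang and Monteiro~\cite{barros2026} give a dimension-free upper bound on the \emph{iterations} of dual dynamic programming, with exponent $2^{T-1}-1$.
We are not aware of a statistical lower bound that applies to all multistage ambiguity sets.

This paper contributes the following results.
The first three concern Lipschitz continuous and strongly convex costs.
\begin{enumerate}
\item Every rule for constructing ambiguity sets has worst-case out-of-sample suboptimality $\Omega(T^{-2}n^{-2^{7-T}})$, already in dimension $\calO(nT^2\ln(nT))$ (Theorem~\ref{thm:main}).
To reach a small suboptimality, a DR-MCO model therefore needs a sample size that is either nearly linear in $d$ or doubly exponential in $T$.
\item The empirical MSCO model has suboptimality $\calO(Tn^{-2^{2-T}})$ in every dimension, and the exponent is exact (Theorem~\ref{thm:msco} and Proposition~\ref{prop:exact}).
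Thus the best exponent of any DR-MCO model with $T$ stages is no better than that of the empirical model with $T-5$ stages.
\item The same samples yield suboptimality $\calO(T^3/n)$ if each decision is taken from its own MSCO model (Proposition~\ref{prop:split}).
The barrier is therefore caused by deploying the policy of a single model.
\item For five-stage linear problems in dimension $\calO(n\ln(2n))$, every rule has worst-case suboptimality bounded below by a universal constant (Theorem~\ref{thm:linear}).
\end{enumerate}

Several ingredients come from earlier work.
Maxima over nearly orthogonal directions are due to Feldman~\cite{feldman2016}, and decisions that encode the training sample appear in~\cite{schliserman2024,burla2026}.
Recovering a sample and then testing outside it is the strategy of lower bounds in adaptive data analysis~\cite{hardt2014}.
Our row and column test is in the spirit of Blom's key distribution scheme~\cite{blom1985}.
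The upper bounds use replace-one stability~\cite{bousquet2002,shalev2009}, and lose a square root per stage for the same reason as the analysis in~\cite{barros2026}.
The main new step is to make an \emph{arbitrary} ambiguity set reveal, through its own optimal policy, the outcomes on which it relies, and then to prevent its worst-case measures from protecting against the others.

Section~\ref{sec:model} formulates the models, states the lower bound and proves the upper bounds.
Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:variants} treats long horizons, linear costs and the exact exponent of the empirical model, and Section~\ref{sec:conclusion} concludes.

\section{Data-driven Models and Their Sample Complexity}
\label{sec:model}

\subsection{Model Formulation}

We write $\nv{\cdot}$ for the Euclidean norm, $[N]:=\{1,\dots,N\}$ and $[a]_+:=\max\{a,0\}$.
The letters $c$ and $C$ denote positive universal constants that may change between statements.

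Following~\cite{zhang2022}, a \emph{problem} consists of state spaces $\calX_t\subset\bbR^{d_t}$, Borel uncertainty sets $\Xi_t$ in Euclidean spaces, and local cost functions $f_t(x_{t-1},x_t;\xi_t)$, for $t\in[T]$.
The sets $\calX_0=\{x_0\}$ and $\Xi_1=\{\xi_1\}$ are singletons, and $d:=\max_td_t$ is the state dimension.

\begin{assumption}\label{assum}
Each $\calX_t$ is a nonempty compact convex subset of the unit ball, and each $f_t$ is nonnegative, bounded and Borel measurable.
For every $\xi\in\Xi_t$, the function $f_t(x,x';\xi)$ is $1$-Lipschitz continuous in $x$ and in $x'$, and $f_t(x,x';\xi)-\frac12\nv{x'}^2$ is jointly convex in $(x,x')$.
\end{assumption}

A \emph{model} is a collection of nonempty sets $\calP_t$ of probability measures on $\Xi_t$, $t=2,\dots,T$.
Its value functions and cost-to-go functions are given by $\calQ_T:=0$ and
\begin{equation}\label{eq:recursion}
Q_t(x_{t-1};\xi_t):=\min_{x_t\in\calX_t}\bigl\{f_t(x_{t-1},x_t;\xi_t)+\calQ_t(x_t)\bigr\},\qquad
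\calQ_{t-1}(x_{t-1}):=\sup_{p\in\calP_t}\bbE_{\xi_t\sim p}\,Q_t(x_{t-1};\xi_t).
\end{equation}
Under Assumption~\ref{assum}, these functions are convex and $1$-Lipschitz continuous in the state.
The minimizer in~\eqref{eq:recursion} is unique, and it defines the \emph{policy of the model}.

The true uncertainties are independent, with unknown laws $\nu=(\nu_2,\dots,\nu_T)$.
Let $Q_t^\nu$ and $\calQ_t^\nu$ correspond to $\calP_t=\{\nu_t\}$.
Then $v^*:=Q_1^\nu(x_0;\xi_1)$ is the least expected total cost of any nonanticipative policy.
The expected total cost of a given policy under $\nu$ is denoted by $v^\Eval$, and its \emph{suboptimality} is $v^\Eval-v^*\ge0$.
The data are mutually independent samples $\hat\xi_{t,1},\dots,\hat\xi_{t,n}$ from $\nu_t$, for $t=2,\dots,T$, with empirical measures $\hat\nu_t$.

\begin{definition}
A \emph{modeling rule} for a given problem is any map from the samples of all stages to a model $(\calP_2,\dots,\calP_T)$.
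It may use an independent random seed. We require only that $v^\Eval$ be measurable.
\end{definition}

The \emph{empirical MSCO model} is the rule $\calP_t=\{\hat\nu_t\}$.
The definition also covers Wasserstein and divergence balls with any center, metric and radius, moment constraints, conditional value-at-risk, robust models, and fitted or resampled distributions.
Any selection among these, for instance by cross validation, is again a modeling rule.

\subsection{A Lower Bound for All Ambiguity Sets}

Our main result is the following.

\begin{theorem}\label{thm:main}
For all $n\ge1$ and $T\ge5$, there is a problem satisfying Assumption~\ref{assum}, with finite uncertainty sets and $d\le CnT^2\ln(nT)$, that has the following property.
For every modeling rule there are true laws $\nu$ such that the policy of the model satisfies
\begin{equation}\label{eq:main}
\bbP\Bigl(v^\Eval-v^*\ge c\,T^{-2}\,n^{-2^{7-T}}\Bigr)\ge0.99.
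\end{equation}
\end{theorem}

The proof occupies Section~\ref{sec:lower}.
Note that the problem is fixed before the rule is chosen.

The theorem also limits in-sample conservatism.
Suppose that a rule has the out-of-sample guarantee studied in~\cite{zhang2022}, namely $v^\Eval\le Q_1(x_0;\xi_1)$ with probability at least $\beta$ for all $\nu$.
Then, for the laws in~\eqref{eq:main}, its in-sample value exceeds $v^*$ by at least $cT^{-2}n^{-2^{7-T}}$ with probability at least $\beta-0.01$.

\subsection{Upper Bounds for Sample Average Models}

Let $\hat Q_t$ and $\hat\calQ_t$ belong to the empirical MSCO model.
Both depend only on the samples of stages after $t$.
Backward induction and the inequality $\bbE\min\le\min\bbE$ give
\begin{equation}\label{eq:bias}
\bbE\,\hat Q_t(x;\xi)\le Q_t^\nu(x;\xi)\quad\text{for all fixed }x\text{ and }\xi.
\end{equation}
We also use the standard replace-one argument.
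Let $X\in\calX_{t-1}$ be a function of the stage-$t$ samples and of a random element $W$ independent of them.
Let $g(x;\xi)$ be bounded, $1$-Lipschitz continuous in $x$, and determined by $W$.
If $X^{(k)}$ is obtained by replacing $\hat\xi_{t,k}$ with an independent copy, then
\begin{equation}\label{eq:swap}
\bbE\int g(X;\xi)\dif(\nu_t-\hat\nu_t)(\xi)
=\frac1n\sum_{k=1}^n\bbE\bigl[g(X^{(k)};\hat\xi_{t,k})-g(X;\hat\xi_{t,k})\bigr]
\le\max_k\bbE\nv{X^{(k)}-X}.
\end{equation}

\begin{lemma}\label{lem:stability}
Under Assumption~\ref{assum}, consider two empirical MSCO models whose data differ in one sample of stage $t$.
Start both policies in a stage $s<t$ from the same pair $(x_{s-1},\xi_s)$, and run them on a common path drawn from $\hat\nu_{s+1}\otimes\dots\otimes\hat\nu_{t-1}$.
With $\hat\bbE$ denoting expectation over this path, their states satisfy
\[
\Bigl(\sum_{r=s}^{t-1}\hat\bbE\nv{x_r-x_r'}^2\Bigr)^{1/2}\le\frac2n.
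\]
\end{lemma}
\begin{proof}
Call the left-hand side $e$.
The two models share $\hat Q_t$, so $D:=\hat\calQ_{t-1}-\hat\calQ_{t-1}'$ is $(2/n)$-Lipschitz continuous.
Among nonanticipative sequences, the first trajectory minimizes $\hat\bbE[\sum_{r=s}^{t-1}f_r+\hat\calQ_{t-1}(x_{t-1})]$, and the second minimizes the same expression with $\hat\calQ_{t-1}'$.
Both objectives are $1$-strongly convex in the norm that defines $e$.
Adding their quadratic growth inequalities gives $e^2\le\hat\bbE[D(x_{t-1}')-D(x_{t-1})]\le2e/n$.
\end{proof}

The lemma controls the states along paths made of samples. Along new paths the control is much weaker.

\begin{theorem}\label{thm:msco}
Under Assumption~\ref{assum} and for $T\ge2$, the policy of the empirical MSCO model satisfies
\[
\bbE[v^\Eval-v^*]\le\min\Bigl\{6T\,n^{-2^{2-T}},\ CT\sqrt{d/n}\Bigr\}.
\]
\end{theorem}
\begin{proof}
Let $x_t$ be the states of the policy on a path drawn from $\nu$.
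The stage-$t$ cost equals $\hat Q_t(x_{t-1};\xi_t)-\hat\calQ_t(x_t)$.
Summing and using~\eqref{eq:bias}, we obtain
\begin{equation}\label{eq:telescope}
\bbE[v^\Eval-v^*]\le\sum_{t=2}^T\bbE\int\hat Q_t(x_{t-1};\xi)\dif(\nu_t-\hat\nu_t)(\xi).
\end{equation}
In a fixed model, the stage-$s$ minimizers $y,y'$ for incoming states $x,x'$ and the same $\xi$ satisfy
\[
\nv{y-y'}^2\le f_s(x,y';\xi)-f_s(x',y';\xi)+f_s(x',y;\xi)-f_s(x,y;\xi)\le2\nv{x-x'},
\]
by strong convexity.
Now replace one sample of stage $t$, keep the path, and let $e_s$ be the norm of the change in $x_s$ for $s<t$.
Lemma~\ref{lem:stability} and the last display give $e_1\le2/n$ and $e_s\le2/n+\sqrt{2e_{s-1}}$.
Since $2+\sqrt{12}\le6$, induction yields $e_s\le6n^{-2^{1-s}}$.
Applying~\eqref{eq:swap} to each term of~\eqref{eq:telescope} proves the first bound.

For the second bound, condition on the samples of stages after $t$.
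The process $x\mapsto\int\hat Q_t(x;\xi)\dif(\nu_t-\hat\nu_t)(\xi)$ is centered.
By Hoeffding's inequality its increments are sub-Gaussian with parameter $\nv{x-x'}/\sqrt n$.
The set $\calX_{t-1}$ has an $\epsilon$-net of size at most $(3/\epsilon)^d$ for $\epsilon\le1$, so Dudley's inequality~\cite[Chapter~8]{vershynin2018} bounds the expected supremum by $C\sqrt{d/n}$.
\end{proof}

Let $n_{\mathrm{DR}}(\epsilon,T,d)$ be the least $n$ such that every $T$-stage problem satisfying Assumption~\ref{assum}, of state dimension at most $d$, admits a modeling rule with $\bbE[v^\Eval-v^*]\le\epsilon$ for all $\nu$.

\begin{corollary}\label{cor:complexity}
For $T\ge5$, $d\ge2$ and $\epsilon>0$,
\[
\min\Bigl\{\frac{c\,d}{T^2\ln d},\ \Bigl(\frac{c}{T^2\epsilon}\Bigr)^{2^{T-7}}\Bigr\}
\le n_{\mathrm{DR}}(\epsilon,T,d)\le
\Bigl\lceil\min\Bigl\{\frac{CT^2d}{\epsilon^2},\ \Bigl(\frac{6T}{\epsilon}\Bigr)^{2^{T-2}}\Bigr\}\Bigr\rceil.
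\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:msco}.
Take $c$ small enough.
If $n$ is below the first term on the left, the problem of Theorem~\ref{thm:main} has dimension at most $d$.
If $n$ is also below the second term, then~\eqref{eq:main} makes the expected suboptimality larger than $\epsilon$.
\end{proof}

The data themselves allow much better policies.
For $n\ge T$, split the samples of every stage into $T$ disjoint batches of size $m:=\lfloor n/T\rfloor$.
The \emph{split policy} takes its stage-$s$ decision from the empirical MSCO model built on the $s$-th batches.

\begin{proposition}\label{prop:split}
Under Assumption~\ref{assum} and for $n\ge T$, the split policy satisfies $\bbE[v^\Eval-v^*]\le2T^3/n$.
\end{proposition}
\begin{proof}
Fix $s$, and let hats refer to the $s$-th model.
The incoming pair $(x_{s-1},\xi_s)$ is independent of this model.
Set $\tilde x_s:=x_s$, and continue with the policy of this model on a path $(\tilde\xi_t)_{t>s}$ drawn from its own empirical measures.
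For $t>s$, Lemma~\ref{lem:stability} and~\eqref{eq:swap}, with $m$ in place of $n$ and $g=Q_t^\nu$, give
\[
\bbE\,\calQ^\nu_{t-1}(\tilde x_{t-1})
\le\bbE\,Q_t^\nu(\tilde x_{t-1};\tilde\xi_t)+\frac2m
\le\bbE\bigl[f_t(\tilde x_{t-1},\tilde x_t;\tilde\xi_t)+\calQ_t^\nu(\tilde x_t)\bigr]+\frac2m.
\]
Summing over $t>s$ and applying~\eqref{eq:bias},
\[
\bbE\bigl[f_s(x_{s-1},x_s;\xi_s)+\calQ_s^\nu(x_s)\bigr]
\le\bbE\,\hat Q_s(x_{s-1};\xi_s)+\frac{2(T-s)}m
\le\bbE\,Q^\nu_s(x_{s-1};\xi_s)+\frac{2(T-s)}m.
\]
The last expectation equals $v^*$ for $s=1$ and $\bbE\,\calQ_{s-1}^\nu(x_{s-1})$ otherwise.
Summing over $s$ gives the bound $T(T-1)/m\le2T^3/n$.
\end{proof}

\section{Lower Bound Construction}
\label{sec:lower}

The construction has three parts.
In stage 2, the uncertainty reveals a \emph{key} that recognizes the true outcomes of later stages.
The rule does not know this key, so it cannot predict which unsampled outcomes will be recognized.
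In stage 3, the process enters one of two branches.
The \emph{probing branch} rewards the stage-2 decision for marking the recognized outcomes on which the model relies.
The \emph{amplifying branch} turns the marked set into a tiny displacement of the state.
Each unmarked true outcome then replaces the size of that displacement by roughly its square root.

A robust model might foresee this growth.
We prevent that by making unrecognized outcomes slightly more expensive, so that the worst-case measures spend their freedom on outcomes that never occur.

\subsection{An Auxiliary Problem with Memory}
\label{sec:aux}

We first allow all later costs to depend on $\xi_2$, on the stage-2 decision, and on the branch.
The recursion~\eqref{eq:recursion} is then taken conditionally on this information, with the same sets $\calP_t$.
Section~\ref{sec:reduction} removes the memory.

Fix $n\ge1$ and $T\ge5$. Set
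\begin{gather*}
L:=nT,\qquad N:=2^9L,\qquad \gamma:=\frac1{16N},\qquad \tau:=2^{-30}T^{-2}L^{-3},\qquad a_t:=2^{-9}\tau^{2^{4-t}}\quad(3\le t\le T),\\
\alpha:=\frac{a_4}{24TL},\qquad \lambda:=\frac{(T-1)\alpha^2}2,\qquad \eta:=\frac{12\lambda L}{\alpha},\qquad q:=\Bigl\lceil\frac{NT\alpha}{\lambda}\Bigr\rceil.
\end{gather*}
The numbers $a_t$ increase, are at most $2^{-9}$, and satisfy $a_{t-1}=2^9a_t^2$.
Moreover $\eta\le a_4/4$. It follows that
\begin{equation}\label{eq:parameters}
\frac{a_3^2}2+2a_3\eta\le\frac{\lambda\gamma}{128},\qquad\qquad
\frac{a_t^2}2+2a_t\eta\le\frac{a_{t-1}}{512}\quad(4\le t<T).
\end{equation}
Indeed, the left side of the first inequality is at most $a_3a_4=\tau a_4^2$, while its right side is at least $2^{-20}\alpha^2/L\ge\tau a_4^2$.
The left side of the second is at most $a_t^2$.

For any $J\ge2$, there are $J$ unit vectors in dimension $k=\lceil64\ln J\rceil$ with pairwise inner products at most $1/4$.
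To see this, note that a pair of normalized random sign vectors violates the bound with probability at most $e^{-k/32}\le J^{-2}$.
Let $I:=\{4,\dots,T\}\times[N]$, and choose such vectors $v_A$ indexed by the subsets $A\subseteq I$.
Let $\calY$ be the unit ball of their space.
For $y,y'\in\calY$ and $j\in I$, define the jointly convex function
\[
h(y,y';j):=\max_{A\subseteq I:\ j\notin A}\Bigl[\ip{v_A}{y}-\frac14-\frac14\ip{v_A}{y'}\Bigr]_+ .
\]
It satisfies
\begin{equation}\label{eq:h1}
0\le h\le1,\qquad h(0,0;j)=0,\qquad h(v_A,0;j)=0\quad\text{if }j\in A.
\end{equation}
If instead $j\notin A$ and $\nv{y-v_A}\le1/8$, then for every $y'\in\calY$,
\begin{equation}\label{eq:h2}
h(y,y';j)=\ip{v_A}{y}-\frac14-\frac14\ip{v_A}{y'}\ge\frac38,
\end{equation}
because the term of $A$ is at least $\frac78-\frac14-\frac14$ and every other term is at most $\frac14+\frac18-\frac14+\frac14$.

\paragraph{Uncertainties.}
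A \emph{key} is an element $\xi_2=(i,r)$ of $\Xi_2:=[N]\times[q]^I$.
Let $\Xi_3:=\{0\}\cup\Theta$, where $\Theta:=\{\frac14+4\gamma k:k\in[N]\}\subset(\frac14,\frac12]$.
For $t\ge4$, an outcome is a pair $\xi_t=(b,\zeta)\in\Xi_t:=[N]\times[q]^N$.
We put $\chi_t:=1$ if $\zeta_i=r_{t,b}$, in which case the key \emph{recognizes} the outcome, and $\chi_t:=0$ otherwise.

The true laws are indexed by matrices $K=(K_4,\dots,K_T)$ with $K_t\in[q]^{N\times N}$.
\begin{itemize}
\item Under $\nu_2$, the index $i$ is uniform and the key contains the $i$-th rows: $r_{t,b}=K_t(i,b)$.
\item Under $\nu_3$, we have $\xi_3=0$ with probability $1/2$, and otherwise $\xi_3$ is uniform on $\Theta$.
\item Under $\nu_t$ for $t\ge4$, the index $b$ is uniform and $\zeta$ is the $b$-th column of $K_t$.
\end{itemize}
Thus a true key recognizes every true outcome.

\paragraph{Decisions and costs.}
Stage 1 has a single state and zero cost.
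Stage 2 chooses $z\in[0,1]$ and $u\in[0,1]^I$ at cost $\frac12z^2+\lambda\nv u^2$.
Each stage $t\ge3$ chooses $y_t\in\calY$ at cost $\frac12a_t^2\nv{y_t}^2+g_t$.
In the probing branch $\xi_3=0$,
\begin{equation}\label{eq:probe}
g_3:=1-z,\qquad g_t:=\alpha(1-\chi_tu_{t,b})\quad(t\ge4).
\end{equation}
In the amplifying branch $\xi_3=\theta\in\Theta$,
\begin{equation}\label{eq:amplify}
\begin{aligned}
g_3&:=\lambda\max_{A\subseteq I}\Bigl\{\sum_{j\in A}(u_j-\theta)+\gamma\bigl(1-\ip{v_A}{y_3}\bigr)\Bigr\},\\
g_t&:=2a_{t-1}(1-\chi_t)+a_{t-1}\chi_t\,h\bigl(y_{t-1},y_t;(t,b)\bigr)\quad(t\ge4).
\end{aligned}
\end{equation}
All costs are nonnegative, jointly convex in the decisions, and independent of $K$.
The variable $z$ serves only to penalize a model that ignores the probing branch.

\subsection{Policy Analysis: The Second Stage}

Fix a modeling rule and condition on its seed.
The uncertainty sets are finite, so we may replace each $\calP_t$ by its closed convex hull without changing the recursion.
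For a given key, define
\[
\Delta_t(u):=\max_{p\in\calP_t}\bbE_p[1-\chi_tu_{t,b}]-\max_{p\in\calP_t}\bbE_p[1-\chi_t]\ge0,
\qquad\Delta(u):=\sum_{t=4}^T\Delta_t(u).
\]
Let $B\subseteq I$ consist of the pairs $(t,b)$ such that the index $b$ occurs in a stage-$t$ sample.
Then $|B|\le n(T-3)\le L-1$.
Write $\one_B$ for its indicator vector, and call the key \emph{typical} if $\Delta(\one_B)\le\lambda/\alpha$.
The next lemma is the only place where we use that the model was built from samples.

\begin{lemma}\label{lem:key}
Draw $K$ uniformly, and then draw the samples and an independent key from the corresponding true laws.
The key is typical with probability at least $1-1/1280$.
\end{lemma}
\begin{proof}
The row index $i$ of the key occurs in a stage-2 sample with probability at most $n/N$.
Condition on all samples and on an index $i$ that does not occur.
The sets $\calP_t$ are now fixed, and so are the entries $r_{t,b}$ with $(t,b)\in B$.
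Each remaining entry $r_{t,b}=K_t(i,b)$ lies in no sampled row or column, and is therefore uniform on $[q]$.

In particular, $1-\chi_t\one_B(t,b)$ is a fixed function on $\Xi_t$.
Choose a fixed $p^\circ\in\calP_t$ maximizing its expectation.
Using $p^\circ$ as a candidate in the second maximum of $\Delta_t$ gives
\[
\Delta_t(\one_B)\le\bbE_{p^\circ}\bigl[\chi_t\,(1-\one_B(t,b))\bigr].
\]
Every fixed outcome $(b,\zeta)$ with $(t,b)\notin B$ is recognized with conditional probability $1/q$.
Hence the conditional expectation of $\Delta(\one_B)$ is at most $T/q$.
By Markov's inequality, the key fails to be typical with conditional probability at most $T\alpha/(q\lambda)\le1/N$.
The total failure probability is at most $(n+1)/N\le1/(256T)\le1/1280$.
\end{proof}

For a given key, let $H_t(y_t)$, $3\le t\le T$, be the cost-to-go functions of the model in the amplifying branch.
By~\eqref{eq:amplify}, they do not depend on $z$, $u$ or $\theta$.
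The quantity $\Delta_t$, which measures the cost of the probing branch, also bounds how much harm the model foresees from a displacement.

\begin{lemma}\label{lem:foresee}
For $3\le t\le T$, the function $H_t$ is minimized at $0$.
If $u\in[0,1]^I$ and $A\supseteq\{j:u_j>1/2\}$, then
\[
H_t(v_A)-H_t(0)\le2a_t\Delta_{t+1}(u),\qquad 3\le t<T.
\]
\end{lemma}
\begin{proof}
We have $H_T=0$. Suppose that $H_t$ is minimized at $0$ for some $t\ge4$.
For any incoming $y_{t-1}$ and any outcome, the stage-$t$ value is at least $2a_{t-1}(1-\chi_t)+H_t(0)$.
When $y_{t-1}=0$, the choice $y_t=0$ attains this bound.
Hence $H_{t-1}$ is minimized at $0$, and
\[
H_{t-1}(0)=2a_{t-1}\max_{p\in\calP_t}\bbE_p[1-\chi_t]+H_t(0).
\]
By~\eqref{eq:h1} and the condition on $A$, we have $h(v_A,0;j)\le2(1-u_j)$ for all $j$.
Thus, when $y_{t-1}=v_A$, the choice $y_t=0$ has value at most $2a_{t-1}(1-\chi_tu_{t,b})+H_t(0)$.
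Taking the worst-case expectation and subtracting the last display gives $H_{t-1}(v_A)-H_{t-1}(0)\le2a_{t-1}\Delta_t(u)$.
\end{proof}

\begin{lemma}\label{lem:second}
For a typical key, the stage-2 decision $(z,u)$ of the model satisfies $\nv u^2\le3L$.
Moreover, $z<1/4$ or $\Delta(u)\le\eta$.
\end{lemma}
\begin{proof}
In the probing branch it is optimal to take every $y_t=0$.
The stage-3 value is then $1-z+\alpha\Delta(u)+V$, where $V$ does not depend on $(z,u)$.
In the amplifying branch, denote the stage-3 value by $R(u,\theta)$.
It is convex and continuous in $u$, and
\begin{equation}\label{eq:R}
H_3(0)\le R(u,\theta)\le H_3(0)+\lambda(\nv u_1+\gamma).
\end{equation}
Here the lower bound follows from Lemma~\ref{lem:foresee}, and the upper bound from the choice $y_3=0$.

The stage-2 decision minimizes the maximum over $p\in\calP_3$ of
\[
\frac12z^2+\lambda\nv u^2+p(0)\bigl(1-z+\alpha\Delta(u)+V\bigr)+\sum_{\theta\in\Theta}p(\theta)R(u,\theta).
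\]
This function is continuous, convex in $(z,u)$ and affine in $p$, on a product of compact convex sets.
By the minimax theorem there is $p^*\in\calP_3$ such that the decision also minimizes it with $p=p^*$ held fixed.
Minimizing in $z$ gives $z=p^*(0)$.
Comparing $u$ with $\one_B$ and using~\eqref{eq:R},
\[
\lambda\nv u^2+p^*(0)\,\alpha\Delta(u)\le\lambda|B|+\alpha\Delta(\one_B)+\lambda(|B|+\gamma)\le3\lambda L.
\]
Hence $\nv u^2\le3L$. If $p^*(0)\ge1/4$, then also $\Delta(u)\le12\lambda L/\alpha=\eta$.
\end{proof}

\subsection{Policy Analysis: The Later Stages}

\begin{lemma}\label{lem:amplify}
Fix a key and a stage-2 decision with $\Delta(u)\le\eta$.
Let $\xi_3=\theta\in\Theta$ satisfy $|u_j-\theta|\ge2\gamma$ for all $j\in I$, and put $A:=\{j:u_j>\theta\}$.
Suppose that each later outcome $\xi_t=(b_t,\zeta_t)$ is recognized and has $(t,b_t)\notin A$.
Then the policy of the model pays at least $3a_{T-1}/8$ in stage $T$.
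\end{lemma}
\begin{proof}
We show by induction that
\begin{equation}\label{eq:invariant}
1-\ip{v_A}{y_t}\le\frac1{128},\qquad3\le t<T.
\end{equation}
Since $\nv{y_t}\le1$, this implies $\nv{y_t-v_A}\le1/8$.
As $\theta\le1/2$, Lemma~\ref{lem:foresee} gives $H_t(v_A)-H_t(y)\le2a_t\eta$ for all $y\in\calY$.

In stage 3, the sum $\sum_{j\in A'}(u_j-\theta)$ is larger at $A'=A$ than at any other set by at least $2\gamma$.
The term $\gamma(1-\ip{v_{A'}}{y_3})$ lies in $[0,2\gamma]$.
Hence $A$ attains the maximum in~\eqref{eq:amplify} for every $y_3\in\calY$.
Comparing the optimal $y_3$ with the candidate $v_A$, and using~\eqref{eq:parameters},
\[
\lambda\gamma\bigl(1-\ip{v_A}{y_3}\bigr)\le\frac{a_3^2}2+2a_3\eta\le\frac{\lambda\gamma}{128}.
\]
Next let $4\le t<T$ and assume~\eqref{eq:invariant} for $t-1$.
Then~\eqref{eq:h2} applies, and the same comparison gives
\[
\frac{a_{t-1}}4\bigl(1-\ip{v_A}{y_t}\bigr)\le\frac{a_t^2}2+2a_t\eta\le\frac{a_{t-1}}{512}.
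\]
This proves~\eqref{eq:invariant}.
Finally,~\eqref{eq:h2} gives $g_T\ge3a_{T-1}/8$ for every choice of $y_T$.
\end{proof}

\begin{proposition}\label{prop:aux}
For uniformly random $K$ and any modeling rule, the policy of the model in the auxiliary problem satisfies $v^\Eval-v^*\ge a_{T-1}/20$ with probability at least $0.99$.
\end{proposition}
\begin{proof}
The policy $z=1/2$, $u=0$, $y_3=\dots=y_T=0$ has true expected cost $\frac38+\frac12(\lambda\gamma+(T-3)\alpha)$.
Therefore
\begin{equation}\label{eq:benchmark}
v^*\le\frac38+T\alpha\le\frac38+\frac{a_{T-1}}{120}.
\end{equation}
Now consider the policy of the model, conditionally on the key.
The costs involving $z$ have expectation
\[
\frac12z^2+\frac12(1-z)=\frac38+\frac12\Bigl(z-\frac12\Bigr)^2,
\]
and all other costs are nonnegative.
Thus the conditional expected cost is always at least $3/8$.
We claim that it is at least $3/8+a_{T-1}/8$ for a typical key.

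If $z<1/4$, the claim follows from the last display.
Otherwise Lemma~\ref{lem:second} gives $\Delta(u)\le\eta$, and at most $16\nv u^2\le48L$ coordinates of $u$ exceed $1/4$.
The intervals $(\theta-2\gamma,\theta+2\gamma)$, $\theta\in\Theta$, are disjoint and lie above $1/4$.
So at most $48L$ of the $N$ thresholds violate the condition of Lemma~\ref{lem:amplify}.
For each threshold we have $|A|\le48L$, so some $(t,b_t)$ falls in $A$ with probability at most $48L/N$.
All true outcomes are recognized.
Lemma~\ref{lem:amplify} therefore applies with probability at least $\frac12(1-96L/N)=\frac{13}{32}$.
Since $\frac{13}{32}\cdot\frac38\ge\frac18$, the claim follows.

By Lemma~\ref{lem:key} and Markov's inequality, with probability at least $1-1/640$ over $K$ and the samples, the typical keys have $\nu_2$-measure at least $1/2$.
On this event $v^\Eval\ge3/8+a_{T-1}/16$.
Together with~\eqref{eq:benchmark}, this proves the bound for each seed, and hence for the rule.
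\end{proof}

\subsection{Reduction to Local Cost Functions}
\label{sec:reduction}

It remains to store the memory in the state while preserving convexity.

\begin{lemma}\label{lem:reduction}
There is a problem satisfying Assumption~\ref{assum}, with the same uncertainty sets and $d\le CnT^2\ln(nT)$, on which the policy of every model has, for every $K$, exactly $(6T)^{-2}$ times its suboptimality in the auxiliary problem.
\end{lemma}
\begin{proof}
Choose unit vectors $w_\xi$, $\xi\in\Xi_2$, with pairwise inner products at most $1/4$, as in Section~\ref{sec:aux}.
Let $\calW$ be the unit ball of their space.
Encode the branch by $s(\xi_3):=-1$ if $\xi_3=0$ and $s(\xi_3):=1$ otherwise.

Express the functions $g_t$ in the coordinates $U=\alpha u$ and $Y_t=a_ty_t$.
For $t\ge4$ we write them as $g_t(U,Y_{t-1},Y_t;\xi_2,s,\xi_t)$, and they take values in $[0,1]$.
From $|I|\le2^9L^2$ we get $\alpha\sqrt{|I|}\le1/T$, and hence $\lambda\sqrt{|I|}\le\alpha$.
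Also $\lambda\gamma\le a_4^2\le a_3$ and $a_{t-1}\le a_t$.
Consequently each $g_t$, $t\ge3$, is $1$-Lipschitz continuous in each of $z$, $U$, $Y_{t-1}$ and $Y_t$.

Take $x_1=0$, $F_1=0$, and the states
\begin{align*}
x_2&=(z,U_2,\kappa_2)\in[0,1]\times[0,\alpha]^I\times\calW,\\
x_t&=(m_t,Y_t),\qquad m_t=(U_t,\kappa_t,\sigma_t)\in[0,\alpha]^I\times\calW\times[-1,1],\qquad Y_t\in a_t\calY\qquad(t\ge3).
\end{align*}
All states have norm at most $2$.
With $M_t:=6(T+1-t)$, define the local costs
\begin{align*}
F_2&:=\tfrac12\nv{x_2}^2+M_2\nv{\kappa_2-w_{\xi_2}},\\
F_3&:=\tfrac12\nv{x_3}^2+M_3\nv{m_3-(U_2,\kappa_2,s(\xi_3))}+g_3(z,U_2,Y_3;\xi_3),\\
F_t&:=\tfrac12\nv{x_t}^2+M_t\nv{m_t-m_{t-1}}+G_t\qquad(t\ge4),
\end{align*}
where
\[
G_t:=\max_{\xi'\in\Xi_2,\ s'=\pm1}\Bigl[g_t(U_{t-1},Y_{t-1},Y_t;\xi',s',\xi_t)-2\bigl(1-\ip{w_{\xi'}}{\kappa_{t-1}}\bigr)-(1-s'\sigma_{t-1})\Bigr]_+.
\]
Each $F_t$ is nonnegative and $(M_t+3)$-Lipschitz continuous in $x_{t-1}$ and in $x_t$, and $F_t-\frac12\nv{x_t}^2$ is jointly convex.

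In any model, $\calQ_t$ inherits the Lipschitz constant $M_{t+1}+3$ from $F_{t+1}$.
Apart from the norm penalty, the stage-$t$ objective is thus $(M_{t+1}+5)$-Lipschitz continuous in $m_t$, or in $\kappa_2$ when $t=2$.
Since $M_t>M_{t+1}+5$, every minimizer makes the penalty zero.
Hence, along every sequence of outcomes in $\Xi_2\times\dots\times\Xi_T$, the policy keeps $m_t=(U_2,w_{\xi_2},s(\xi_3))$ for $t\ge3$.

At such states, the expression in brackets equals $g_t\ge0$ for $(\xi',s')=(\xi_2,s(\xi_3))$, and is at most $1-3/2$ for every other pair.
So $G_t$ is the auxiliary cost $g_t$.
The quadratic terms add up to
\[
\frac12z^2+\lambda\nv u^2+\sum_{t\ge3}\frac12a_t^2\nv{y_t}^2+\frac{2T-3}2.
\]
Terms that depend only on $u$ can be moved to stage 2, because constants pass through both operations in~\eqref{eq:recursion}.
Backward induction shows that every model makes the same decisions $z,u,y_t$ as in the auxiliary problem, at the same total cost plus $(2T-3)/2$.
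This includes the model $\calP_t=\{\nu_t\}$, so suboptimality is preserved.

Finally, shrink the state spaces by the factor $6T$ and set $f_t(x,x';\xi):=(6T)^{-2}F_t(6Tx,6Tx';\xi)$.
As $M_t+3\le6T$ for $t\ge2$, Assumption~\ref{assum} holds.
The dimension is $\calO(|I|+\ln|\Xi_2|)=\calO(|I|\ln q)$.
Here $|I|\le2^9nT^2$, and $q$ is bounded by a fixed polynomial in $nT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the problem of Lemma~\ref{lem:reduction}.
By Proposition~\ref{prop:aux}, for uniformly random $K$, with probability at least $0.99$ the suboptimality is at least
\[
\frac{a_{T-1}}{720\,T^2}=\frac{(2^{30}T^5n^3)^{-2^{5-T}}}{2^9\cdot720\,T^2}\ge c\,T^{-2}n^{-2^{7-T}}.
\]
The inequality holds because $(2^{30}T^5)^{2^{5-T}}$ is bounded over $T\ge5$ and $3\cdot2^{5-T}\le2^{7-T}$.
The probability is an average over $K$, so it is at least $0.99$ for some fixed $K$.
\end{proof}

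\section{Variants of the Construction}
\label{sec:variants}

\subsection{Long Horizons}

Once $T$ exceeds about $\log_2\log_2n$, additional samples barely reduce the worst-case suboptimality per stage.

\begin{corollary}\label{cor:long}
Let $n\ge4$, $\ell:=\lceil\log_2\log_2n\rceil+7$ and $T\ge\ell$.
There is a problem satisfying Assumption~\ref{assum}, with $d\le Cn\ell^2\ln n$, on which every modeling rule has $\bbE[v^\Eval-v^*]\ge cT/\ell^3$ for some $\nu$.
\end{corollary}
\begin{proof}
Concatenate $\lfloor T/\ell\rfloor$ copies of the $\ell$-stage problem of Theorem~\ref{thm:main}, with independent uniform matrices $K$, and pad with trivial stages.
Each copy begins with a single state and zero cost.
Thus the policy within a copy depends only on that copy's ambiguity sets, and the suboptimalities add.
For a given copy, the samples of the other copies act as an independent seed.
The proof of Theorem~\ref{thm:main} applies to uniform $K$, and $n^{-2^{7-\ell}}\ge1/2$.
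So each copy contributes at least $c/\ell^2$ in expectation.
It remains to fix matrices that attain at least the average.
\end{proof}

For $T=\ell$, every modeling rule has worst-case suboptimality $\Omega((\ln\ln n)^{-2})$, whereas the split policy achieves $\calO((\ln\ln n)^3/n)$.

\subsection{Linear Problems}

Without strong convexity, the displacement reaches constant size in a single stage.

\begin{theorem}\label{thm:linear}
For every $n\ge1$ there is a five-stage problem with $d\le Cn\ln(2n)$, whose state spaces are polytopes in the unit ball and whose costs are convex, piecewise linear and $1$-Lipschitz continuous in each state, that has the following property.
For every modeling rule there are true laws $\nu$ such that, with probability at least $0.99$, every optimal policy of the model has $v^\Eval-v^*\ge c$.
\end{theorem}
\begin{proof}
Here an optimal policy is any selection of minimizers in~\eqref{eq:recursion}.
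Take $T=5$ in Section~\ref{sec:aux}.
Replace $\calY$ by the convex hull of $0$ and the vectors $v_A$, and delete the terms $\frac12a_t^2\nv{y_t}^2$.
Let the stage-2 cost be $\psi(z)+\lambda\nv u_1$, where $\psi(z):=\frac14\max\{z,3z-1\}$.
Keep the formulas for $L,N,\gamma,\alpha,\eta$ and $q$, but set
\[
a_4=a_5:=\frac12,\qquad a_3:=2^{-25}\alpha L^{-2},\qquad\lambda:=2^{-13}\alpha a_3/L.
\]
Then $2a_3\eta=24\cdot2^{-25}\lambda/L\le\lambda\gamma/128$ and $2a_4\eta=12\cdot2^{-13}a_3\le a_3/512$.
These are the inequalities~\eqref{eq:parameters} without the quadratic terms.
Hence the proofs of Lemmas~\ref{lem:key}, \ref{lem:foresee} and~\ref{lem:amplify} apply, for every selection of minimizers.

In Lemma~\ref{lem:second}, the comparison with $\one_B$ now gives $\nv u^2\le\nv u_1\le3L$, and $\Delta(u)\le\eta$ whenever $p^*(0)\ge1/4$.
If $p^*(0)<1/4$, then $\psi(z)+p^*(0)(1-z)$ is strictly increasing, so $z=0$.
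The true expected cost of $z$ is $\psi(z)+\frac12(1-z)=\frac38+\frac14|z-\frac12|$, which exceeds $\frac38+a_4/8$ at $z=0$.
Thus Proposition~\ref{prop:aux} holds, and gives suboptimality at least $1/40$.

In Lemma~\ref{lem:reduction}, the bounds $\alpha\sqrt{|I|}\le1/T$, $\lambda\sqrt{|I|}\le\alpha$, $\lambda\gamma\le a_3$ and $0\le g_4,g_5\le1$ still hold.
Delete the quadratic terms and replace $\calW$ by the convex hull of the vectors $w_\xi$.
In the penalties, use a polyhedral norm between $\nv\cdot$ and $2\nv\cdot$, with $M_5:=1$ and $M_t:=2M_{t+1}+4$.
For $t<5$ the function $\calQ_t$ is then $(2M_{t+1}+3)$-Lipschitz continuous, so the penalties again vanish at every minimizer.
Rescaling by a universal constant and fixing $K$ completes the proof.
\end{proof}

\subsection{The Exact Exponent of the Empirical Model}

Against the empirical MSCO model we need neither the key nor the branching, and the displacement can start in stage 1.

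\begin{proposition}\label{prop:exact}
For all $n\ge1$ and $T\ge2$, there are a problem satisfying Assumption~\ref{assum}, with $d\le CnT^2$, and true laws $\nu$ such that the policy of the empirical MSCO model has $v^\Eval-v^*\ge cT^{-2}n^{-2^{2-T}}$ for every sample.
\end{proposition}
\begin{proof}
Redefine $N:=4nT$, $I:=\{2,\dots,T\}\times[N]$, $\alpha:=1/(2nT)$, $\lambda:=T\alpha^2/2$ and $a_t:=2^{-9}(nT)^{-2^{1-t}}$ for $t\in[T]$.
Then $a_{t-1}=2^9a_t^2$ as before.
Define $v_A$, $\calY$ and $h$ for this index set, and let each $\xi_t$ be uniform on $[N]$.
Stage 1 chooses $(u,y_1)$ in the convex hull of $(0,0)$ and the points $(\one_A,v_A)$, and stage $t\ge2$ chooses $y_t\in\calY$.
Their costs are, respectively,
\[
\lambda\nv u^2+\frac\alpha{4n}\sum_{j\in I}u_j+\frac{a_1^2}2\nv{y_1}^2
\qquad\text{and}\qquad
\alpha(1-u_{t,\xi_t})+a_{t-1}h\bigl(y_{t-1},y_t;(t,\xi_t)\bigr)+\frac{a_t^2}2\nv{y_t}^2.
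\]
Let $B$ be the set of sampled pairs, and let $H_t(y_t)$ be the part of the empirical cost-to-go function that comes from the terms in $y$.
By~\eqref{eq:h1}, we have $H_t\ge0$ and $H_t(0)=H_t(v_B)=0$.

The rest of the first-stage objective is smooth and strongly convex.
At $(\one_B,v_B)$, its derivative in $u_j$ is at most $2\lambda+\frac\alpha{4n}-\frac\alpha n=-\frac\alpha{4n}$ for $j\in B$, and equals $\frac\alpha{4n}$ for $j\notin B$.
Its directional derivative toward any other generating point is therefore at least $\frac\alpha{4n}-2a_1^2>0$.
So the policy starts at $(\one_B,v_B)$.

A true path avoids $B$ with probability at least $3/4$.
On such a path, the induction in Lemma~\ref{lem:amplify}, started from $y_1=v_B$ and with $\eta=0$, shows that the stage-$T$ term in $h$ is at least $3a_{T-1}/8$.
The true expected reward $\frac\alpha N\sum_ju_j$ is at most the linear cost in stage 1.
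Hence $v^\Eval\ge(T-1)\alpha+9a_{T-1}/32$, while the zero policy costs $(T-1)\alpha$.

As in Lemma~\ref{lem:reduction}, use the states $x_t=(U_t,a_ty_t)$ with $U_1=\alpha u$, replace the quadratic terms by $\frac12\nv{x_t}^2$, and add the penalties $M_t\nv{U_t-U_{t-1}}$ for $t\ge2$.
The penalties vanish at every minimizer, and rescaling multiplies the suboptimality by $(6T)^{-2}$.
Since $T^{2^{2-T}}$ is bounded, the result follows.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

For strongly convex problems with independent stages, a sample size polynomial in $T$ and $1/\epsilon$ suffices to find an $\epsilon$-optimal policy in any dimension.
We have shown that the policy of a single DR-MCO model cannot achieve this, however its ambiguity sets are chosen.
In the worst case it needs a sample size nearly linear in the dimension or doubly exponential in the horizon, and the empirical MSCO model matches the exponent up to five stages.
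A uniform improvement must therefore come from changing how models are turned into decisions, as the split policy does.

These are worst-case statements about exactly solved models, and our cost functions are nonsmooth with exponentially many pieces.
They are compatible with the gains that Zhang and Sun~\cite{zhang2022} observe on low-dimensional inventory and hydro-thermal problems.
We have not closed the five-stage gap between Theorems~\ref{thm:main} and~\ref{thm:msco}, and we have not treated smooth costs.
Finally, the proof uses the positive homogeneity of worst-case expectations, which lets the small costs of the probing branch predict the model's response to much larger costs.
It remains open whether models that \emph{penalize} measures, that is, nested convex risk measures, can avoid the barrier.

\end{document}
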